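# The Number of Blocks Needed by a Universal Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catoni's dichotomic mixture combines $M$ densities using only their likelihoods on $r$ blocks of the sample. Its mean Kullback risk exceeds that of the best density by at most $2^{-r}\log M$, so that about $\log_2 n$ blocks give the rate $(\log M)/n$ for $n$ observations. We study all mixtures whose weights depend on the likelihoods of $r$ disjoint blocks chosen in advance, for an i.i.d. sample of arbitrary distribution.

When $2^r\le n+1$ and $n=o(\log M/(\log\log M)^2)$, the bound $2^{-r}\log M$ is asymptotically optimal, constant included. For larger samples we build a mixture which reaches the rate $(\log M)/n$ with $\log_2\log M+O(1)$ blocks, provided $n\le e^M$. For all $n\le e^M$, the number of blocks required lies asymptotically between one half and one times $\log_2\min(n,\log M)$. The lower bounds hold for strictly positive densities, and also limit what a random choice of blocks can save.

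*Key words and phrases.* Model Selection Aggregation, Progressive Mixtures, Block Likelihoods, Mean Kullback Risk, Minimax Lower Bounds.

## 1. Introduction

This paper asks how much a mixture estimator needs to know about the fit of each model in order to compete with the best one.

The progressive mixture of Barron [2], Catoni [3] and Yang [12] averages the Bayesian posteriors of subsamples of every size (see also [9]). With $M$ densities and $n$ observations, its mean Kullback risk is within $(\log M)/(n+1)$ of that of the best density, even when all the densities are wrong. The order $(\log M)/n$ cannot be improved [10]. To shorten the computation, Section 3 of [3] cuts the sample into blocks of sizes $1,2,4,\dots$, and obtains the same bound from $\log_2(n+1)$ likelihoods per model. Section 4 of [3] draws the size of the subsample at random instead.

We first show that the dichotomic construction is optimal for very large families. With $r$ blocks, however they are placed and however the weights are computed, one essentially cannot do better than keep $2^r-1$ observations and discard the rest. In this regime a random bit used to choose the blocks is worth about as much as one more block.

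We then show that the construction is wasteful for large samples. About $\log_2\log M$ blocks are enough, up to an absolute factor in the penalty, as long as $n\le e^M$. A second lower bound shows that about half this number is necessary once $n\ge\log M$. We do not close this factor two for large $n$. It disappears if the same number of blocks must serve for every $n\le e^M$.

The negative results we know for mixtures concern particular estimators, such as progressive mixtures in deviation [1, 5] or exponential weights at low temperature [11]. On the positive side, a single tempered posterior reaches the optimal rate under boundedness assumptions. This is the case for Catoni's Gibbs estimators [4], and for the losses treated by Høgsgaard, Rebeschini and Wegel [7]. Our upper bound starts from the same leave-one-out comparison as these works, but assumes nothing about likelihood ratios. We know of no published lower bound on the number of blocks, nor of a published improvement on $\log_2 n$ for arbitrary densities.

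## 2. Mixture estimators based on block likelihoods

Let $Q_1,\dots,Q_M$, $M\ge2$, be probability measures with densities $q_m$ with respect to a measure $\mu$. Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$. In the setting of [3], the $Q_m$ are the estimators computed on the training sample, and $n=N-K$ is the size of the test set. We write $H$ for the Kullback divergence and $L=\log M$.

A *design* is a list of $r\geq 1$ disjoint, possibly empty, blocks $\mathcal B_1,\dots,\mathcal B_r\subset\{1,\dots,n\}$. Its *table* is
$$\Big(\prod_{i\in\mathcal B_l}q_m(X_i)\Big)_{l\le r,\ m\le M}.$$
A *rule* consists of a design and a measurable map from tables to probability vectors $w$ on $\{1,\dots,M\}$. Both may depend on $n$ and on the family $(q_m)$. More generally, a rule may draw its design from a list of at most $S$ designs, independently of the sample, with one map for each design. We put
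$$R_{r,S}(n,M)=\sup_{(q_m)}\ \inf_{\text{rules}}\ \sup_P\Big\{E\,H\Big(P,\sum_m w_mQ_m\Big)-\min_mH(P,Q_m)\Big\},$$
where $P$ ranges over the distributions for which the minimum is finite. This quantity is nonnegative. We write $R_r=R_{r,1}$.

With the uniform prior, Theorem 3.1 of [3] gives
$$R_r(n,M)\le 2^{-r}\log M\qquad\text{when }2^r\le n+1.\tag{1}$$

**Theorem 2.1.** *For all $n,r,S\ge1$ and $M\ge2$,*
$$R_{r,S}(n,M)\ge\frac{\log M-n\log\big(4(n+1)^2\log M\big)}{2^rS}-r\log(2n)-3.$$
*In particular, if $M\to\infty$, $2^r\le n+1$ and $n=o(\log M/(\log\log M)^2)$, then*
$$R_r(n,M)=(1+o(1))\,2^{-r}\log M.$$

**Theorem 2.2.** *For any integer $1\le\nu\le n$ such that $8\nu\log(6\nu^2)+4\le\log M$,*
$$R_{r,S}(n,M)\ge\frac{\log M}{n}\left(\frac{\sqrt{\nu/r}}{72\cdot2^rS}-r\right).$$

**Theorem 2.3.** *There is an absolute constant $C$ such that, for all $n\ge1$, $M\ge2$ and $r\ge4$,*
$$R_r(n,M)\le C\,\frac{\log M}{n}\Big(1+2^{-r}\log M+\exp(-2^{r-5})\log n\Big).$$

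*Remark 2.1.* The roles of $2^r$ and $S$ in Theorem 2.1 are correct up to a factor two. Assume that $2^{r-1}S\le n+1$. Take $r-1$ blocks of sizes $1,2,\dots,2^{r-2}$, and a last block whose size is uniform on $2^{r-1}\{0,\dots,S-1\}$. Average the posteriors of the unions which contain the last block. Their sizes are uniform on $\{0,\dots,2^{r-1}S-1\}$, so the telescoping proof of [3, Theorem 2.1] gives $R_{r,S}\le2L/(2^rS)$.

*Remark 2.2.* The lower bounds require that $P$ be allowed to lie outside the family. If $P$ is one of the $Q_m$, the likelihoods of the whole sample form a sufficient statistic. Conditioning the progressive weights on it gives a one-block rule which, by convexity, is at least as good.

*Remark 2.3.* We count the likelihoods retained for each model. We do not count arithmetic operations, and our rules do not choose a block after looking at the data.

## 3. Sums which hide their number of terms

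When a model fits a block badly, we want its likelihood to conceal how many observations are responsible. The following lemma arranges this. Its inductive construction is borrowed from work on random sequences with indistinguishable subsequences [8, 6]. Distances between distributions are in total variation.

**Lemma 3.1.** *Let $T\ge1$ and $\epsilon>0$. There are distributions $\Pi_1,\dots,\Pi_T$ and a random vector $(V(1),\dots,V(T))$, taking finitely many values and having integer coordinates at least $1/\epsilon$, with the following property. If $J_1,\dots,J_j\subset\{1,\dots,T\}$ are disjoint and nonempty, with $\max J_1<\dots<\max J_j$, then the distribution of*
$$\Big(\sum_{i\in J_1}V(i),\dots,\sum_{i\in J_j}V(i)\Big)$$
*is within $\epsilon$ of $\Pi_j$.*

*Proof.* For $T=1$, take a constant. For $T>1$, let $V$ be a solution for $T-1$ and $\epsilon/4$. Let $Y_1$ be uniform on $\{1,\dots,K'\}$, independently of $V$, and put $Y_{i+1}=Y_i+V(i)$.

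Consider a subsequence $(Y_{i_1},\dots,Y_{i_j})$. Its successive differences are sums of $V$ over consecutive intervals, so the induction hypothesis applies to them. Given $V$, its first term is a bounded shift of $Y_1$. For $K'$ large, the subsequence is therefore within $\epsilon/2$ of a distribution depending only on $j$.

Given $Y$, draw $V'(1),\dots,V'(T)$ independently, with $V'(i)$ uniform on $\{K^{Y_i}+1,\dots,2K^{Y_i}\}$. Put $i_l=\max J_l$, and condition on $Y$ and on all coordinates other than the $V'(i_l)$. The sum over $J_l$ is then $V'(i_l)$ shifted by at most $2TK^{Y_{i_l}-1}$, which changes its distribution by at most $2T/K$. Hence the vector of sums is within $2T^2/K$ of $(V'(i_l))_{l\le j}$. This last vector is obtained from $(Y_{i_l})_{l\le j}$ by a fixed Markov kernel. Thus $V'$ is a solution for any integer $K\ge4T^2/\epsilon$. □

## 4. A counter example for rules with few blocks

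Let $\mu$ be a product of $M$ identical geometric distributions on $\mathbb N=\{0,1,\dots\}$, and let
$$q_m(x)=z\,e^{-x_m},\qquad x\in\mathbb N^M,$$
where the normalising constant $z$ does not depend on $m$. Each $Q_m$ is again a product of geometric distributions.

We will choose $P$ so that, for each union of blocks, many models fit exactly the observations in that union and fail on new ones. They will outnumber the useful models which look the same in the table. This takes one level of multiplicity for each possible number of observations in a union, and there are only $2^r$ unions.

Fix a rule, a number $p\in(0,1]$, and integers $t\ge1$, $\Lambda\ge1$ and $T\ge\max(6,t+1)$. Fix also a nonempty set $\mathcal K\subset\{0,\dots,t\}$. Let $a_1,\dots,a_{n+1}$ be i.i.d. *labels*, equal to $0$ with probability $1-p$ and otherwise uniform on $\{1,\dots,T\}$. Let $\Omega$ be the event that:

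- $a_{n+1}\ne0$ and all nonzero labels are distinct;
- in every union of blocks of the design drawn, including the empty union, the number of nonzero labels belongs to $\mathcal K$.

**Proposition 4.1.** *If $M\ge7\Lambda^{|\mathcal K|}T^t$, the supremum over $P$ of the excess risk of the rule is at least*
$$\mathbb P(\Omega)\big(\log\Lambda-r\log(2t)-\log2\big).$$

*Proof.* We draw $P$ at random and bound the average excess risk.

Each index $m$ receives a *type* $E_m\subset\{1,\dots,T\}$. One index has the full type $\{1,\dots,T\}$. Each set of cardinality $k\in\mathcal K$ is given to
$$N_k=2\,\Lambda^{|\{k'\in\mathcal K:\,k'\ge k\}|}\,T^{t-k}$$
indices. This uses at most $1+2e\Lambda^{|\mathcal K|}T^t\le M$ indices, and the others receive the empty type. The types are allotted to the indices by a uniform random permutation.

If $|E|=k\in\mathcal K$ and $a\notin E$, the number of indices whose type contains $E\cup\{a\}$ is at most
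$$1+\sum_{k'\in\mathcal K,\ k'>k}N_{k'}\frac{T^{k'-k-1}}{(k'-k-1)!}\le1+\frac eT\,\frac{N_k}{\Lambda}\le\frac{N_k}\Lambda.\tag2$$

Independently for each $m$, draw a uniform permutation $\pi_m$ of $\{1,\dots,T\}$ and a vector $V_m$ from Lemma 3.1, with $1/\epsilon\ge\log\Lambda$. Define points of $\mathbb N^M$ by $x^0=0$ and
$$x^a_m=V_m(\pi_m(a))\,\mathbf 1(a\notin E_m),\qquad 1\le a\le T.$$
Let $P$ be the distribution of $x^{a_1}$ given these choices, and put $X_i=x^{a_i}$. All the $H(P,Q_m)$ are finite, and the index of full type minimises them. The excess risk is therefore the mean of
$$-\log\sum_mw_m\exp(-x^{a_{n+1}}_m)\ \ge0.$$

From now on we condition on a design and on labels for which $\Omega$ holds. Call $m$ *useful* if $a_{n+1}\in E_m$, and let $\bar w$ be the total weight of the useful indices. The last display is at least
$$\psi=-\log\min\big(1,\bar w+\Lambda^{-1}\big)\in[0,\log\Lambda].$$

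The *signature* of $m$ is the list of the blocks containing a nonzero label outside $E_m$, ordered by the largest value which $\pi_m$ takes on such labels. Given the types and the $\pi_m$, the $M$ columns of the table are independent. By Lemma 3.1, each is within $\epsilon$ of a distribution determined by its signature. At the cost of $M\epsilon\log\Lambda$ in $E\psi$, we may thus assume that $w$ is a function of the signatures and of independent noise.

The pairs (signature of $m$, usefulness of $m$) are exchangeable in $m$. Condition on all the signatures and on the unordered collection of pairs. The probability that $m$ is useful is then the proportion of useful indices among those with its signature. Writing $f_\sigma$ for this proportion at signature $\sigma$, with $f_\sigma=0$ if $\sigma$ does not occur, we get
$$E\bar w\le\sum_\sigma Ef_\sigma.$$

Fix a possible signature $\sigma$. Let $E^\sigma$ be the set of nonzero labels in the blocks which $\sigma$ does not list, and let $k=|E^\sigma|\in\mathcal K$. There are at least $N_k$ indices of type $E^\sigma$. None is useful, and the signature of each lists exactly the blocks of $\sigma$. The order agrees with $\sigma$ with probability at least $t^{-r}$: the largest of at most $t$ values must fall in a prescribed block, then the largest value outside that block, and so on.

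Let $A_\sigma$ be the number of useful indices with signature $\sigma$. Given the types, distinct indices have independent signatures. Since $E[1/(1+\mathrm{Bin}(N,u))]\le1/(Nu)$, we obtain
$$Ef_\sigma\le t^r\,EA_\sigma/N_k.$$
Every index counted by $A_\sigma$ has a type containing $E^\sigma\cup\{a_{n+1}\}$. By (2), the sum of the $A_\sigma$ over all orderings of a given set of blocks is at most $N_k/\Lambda$. There are $2^r$ sets of blocks, so $E\bar w\le(2t)^r/\Lambda$. Jensen's inequality gives
$$E\psi\ge-\log\big(E\bar w+\Lambda^{-1}\big)\ge\log\Lambda-r\log(2t)-\log2.$$
It remains to let $\epsilon$ tend to zero. □

*Proof of Theorem 2.1.* Take $p=1$, $t=n$ and $T=\lceil3(n+1)^2L\rceil\le4(n+1)^2L$. Let $\mathcal K$ be the set of sizes of the unions of blocks in the $S$ designs. Then $|\mathcal K|\le2^rS$ and $\mathbb P(\Omega)\ge1-1/(6L)$.

If $M<7T^n$, the announced bound is negative. Otherwise take $\Lambda=\lfloor(M/(7T^n))^{1/(2^rS)}\rfloor$. As $\log\Lambda\le L$, Proposition 4.1 gives
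$$R_{r,S}\ge\frac{L-n\log T-2}{2^rS}-r\log(2n)-2\log2-\frac16,$$
which implies the first claim. When $S=1$, $2^r\le n+1$ and $n\le L$, this bound is $2^{-r}(L-O(n\log^2L))$. The second claim follows with (1). □

*Proof of Theorem 2.2.* Take $p=\nu/n$, $t=4\nu$ and $T=6\nu^2$. Let $\mathcal K$ consist of the integers in $[0,t]$ within $4\sqrt{r\nu}$ of $p|U|$, for some union $U$ of blocks in one of the designs. Then $|\mathcal K|\le9\cdot2^rS\sqrt{r\nu}$.

Condition on the design and on $a_{n+1}\ne0$. If $n_l$ is the number of nonzero labels in $\mathcal B_l$, then
$$E\sum_ln_l\le\nu,\qquad E\sum_l\big|n_l-p|\mathcal B_l|\big|\le\sum_l\sqrt{p|\mathcal B_l|}\le\sqrt{r\nu}.$$
The mean number of pairs of equal nonzero labels is at most $(\nu^2/2+\nu)/T\le1/4$. Three applications of Markov's inequality give $\mathbb P(\Omega)\ge\nu/(4n)$.

By assumption $\log(7T^t)\le L/2$, so we can take $\Lambda=\lfloor\exp(L/(2|\mathcal K|))\rfloor$. Hence
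$$nR_{r,S}\ge\frac\nu4\Big(\frac{L}{18\cdot2^rS\sqrt{r\nu}}-r\log(8\nu)-2\log2\Big).$$
The subtracted terms amount to at most $\frac{r\nu}4\log(32\nu)\le\frac{r\nu}2\log(6\nu^2)\le rL$. □

## 5. Stability of a tempered posterior

We turn to the upper bound. The letter $C$ denotes absolute constants, and $\rho(g)$ is the integral of a function $g$ of $m$ against $\rho$. We extend the sample to an infinite i.i.d. sequence.

Let $Q_*$ minimise $H(P,Q_m)$, and put $\ell_x(m)=\log(q_m(x)/q_*(x))\in[-\infty,\infty)$. Since $H(P,Q_*)<\infty$, the nonnegative function $\max_m\ell_x(m)$ is $P$-integrable. The excess risk of weights $w$ is $-E\log w(e^{\ell_X})$, where $X$ is a new observation.

For a finite sample $D$ and $\beta>0$, put
$$\ell_D=\sum_{x\in D}\ell_x,\qquad W_\beta(D)=\log\sum_me^{\beta\ell_D(m)},\qquad\rho_{\beta,D}=e^{\beta\ell_D-W_\beta(D)}.$$
With $\mathrm{Ent}\in[0,L]$ the Shannon entropy, we have
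$$0\le W_\beta(D)=\beta\rho_{\beta,D}(\ell_D)+\mathrm{Ent}(\rho_{\beta,D}).\tag3$$
In particular $\rho_{\beta,D}(\ell_D)\ge-L/\beta$. Consequently $\rho_{\beta,D}(|\ell_x|)$ is integrable for each observation $x$ of $D$.

**Lemma 5.1.** *Let $\rho$ be a probability on a finite set. Let $\rho(v)=0$, $\theta\in[1/2,1]$ and $\gamma=\log\rho(e^{\theta v})$. Then:*

(a) $\rho(v^2\wedge|v|)\le24\gamma$.

(b) *If a measure $\omega$ of mass at most one satisfies $\omega\le e^c\rho$, with $c\ge0$ on its support, then $\omega(v_+)\le2\gamma+2\omega(c+2)$.*

*Proof.* Put $z=\theta v$, so that $e^\gamma=1+\rho(e^z-1-z)$. We have $e^z-1-z\ge(z^2\wedge|z|)/e$. If $\gamma\le1$, this gives $\rho(z^2\wedge|z|)\le6\gamma$. If $\gamma>1$, then $\rho(|z|)=2\rho(z_+)\le2\log(1+e^\gamma)\le4\gamma$. This proves (a).

Let $\omega'$ be the restriction of $\omega$ to $\{z>c+2\}$. As $e^z-1-z\ge e^{z-2}$ for $z\ge2$,
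$$e^\gamma\ge1+\omega'(e^{z-c-2})\ge\exp\omega'(z-c-2).$$
The last step is Jensen's inequality, with the missing mass of $\omega'$ placed at exponent zero. Thus $\omega((z-c-2)_+)\le\gamma$, which gives (b). □

Now let $D=(X_1,\dots,X_k)$ and $X=X_{k+1}$, and write $\rho=\rho_{\beta,D}$ and $\rho^+=\rho_{\beta,(D,X)}$. Define
$$U=\rho^+(\ell_X),\qquad\gamma=\log\rho^+\big(e^{(1-\beta)(\ell_X-U)}\big)\ge0,\qquad I=H(\rho^+,\rho).$$
Since $\rho^+$ is proportional to $e^{\beta\ell_X}\rho$, we have $I=\beta U-\log\rho(e^{\beta\ell_X})$ and
$$\log\rho(e^{\ell_X})=U+\gamma-I.\tag4$$
The mean of $U$ is controlled by (3), and $\gamma$ is a gain due to mixing. We have to bound the loss $I$.

Let $h$ be any $P$-integrable function, which will serve as a reference level. Put
$$y_x=\ell_x-h(x),\qquad a(x)=\log\rho(e^{\beta y_x}),\qquad\chi(x)=(-a(x)-2)_+,$$
$$u=U-h(X),\qquad\bar u=\Big(|u|-\frac1{4\beta}\Big)_+,\qquad\Gamma=E\gamma+E\bar u.$$
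Thus $\chi(x)$ is positive when most of the posterior falls far below the reference level at $x$. Note that $I=\beta u-a(X)\ge0$.

**Proposition 5.1.** *There are absolute constants $0<\beta_0\le1/12$ and $k_0\ge1$ such that, for $\beta\le\beta_0$, $k\ge k_0$ and $B\ge1$,*
$$E(I\wedge B)\le C\Big(\beta\Gamma+\frac{LB}k\Big).\tag5$$
*Moreover, for any $t\ge16L$ and any integer $b\ge1$,*
$$E(I\wedge B)\le C\Big(\beta\Gamma+\frac{L+Be^{-t/32}}k+\Big(\frac tk+\frac1b\Big)E\max_{1\le i\le b}\chi(X_{k+i})\Big).\tag6$$

*Proof. First step: a pointwise bound.* Let $\xi=\rho(\beta y_X<-1)$. We claim that
$$I\le48\beta\gamma+10\beta\bar u+5\xi+\chi(X).\tag7$$
We always have $I\le\beta|u|+2+\chi(X)$. If $\beta|u|>1/2$, then $\beta|u|+2\le10\beta\bar u$. If $\beta|u|\le1/2$ and $\xi>1/2$, then $\beta|u|+2\le5\xi$.

In the remaining case, put $v=\ell_X-U$. For every real $z$,
$$e^{-z}\mathbf 1(z\ge-3/2)\le1-z+2(z^2\wedge|z|).$$
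With $z=\beta v$ and Lemma 5.1(a), this gives
$$(1-\xi)e^I=\rho^+\big(e^{-\beta v}\mathbf 1(\beta y_X\ge-1)\big)\le1+48\beta\gamma.$$
Since $-\log(1-\xi)\le2\xi$, (7) follows.

*Second step: lower tails.* Let $F_m(s)=P(y_X(m)<-s)$, let $\hat F_m(s)$ be its empirical version on $D$, and put
$$\zeta=k\sup_{m,s}\big(F_m(s)-4\hat F_m(s)\big)_+.$$
For a fixed $m$, write the $y_{X_i}(m)$ as quantile transforms of independent uniform variables. Suppose that $k(F_m(s)-4\hat F_m(s))>t$, and choose $j\ge0$ with $2^jt<kF_m(s)\le2^{j+1}t$. Then at most $2^jt/2$ of the uniform variables fall in $[0,2^jt/k]$. By Chernoff's bound this has probability at most $e^{-2^jt/8}$. Summing over $j$ and $m$,
$$\mathbb P(\zeta>t)\le2Me^{-t/8}\le2e^{-t/16},\qquad t\ge16L.$$
Let $\eta=\zeta/k$ if $\zeta\le k/4$, and $\eta=1$ otherwise. Then $\zeta/k\le\eta\le4\zeta/k$, so that
$$E\eta\le CL/k,\qquad E[\eta\mathbf 1(\zeta>t)]\le Ce^{-t/32}/k.\tag8$$
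Define
$$d(m)=\int_{1/(2\beta)}^\infty(F_m(s)-\eta)_+\,ds\ \le\ \frac4k\sum_{i\le k}\Big(-y_{X_i}(m)-\frac1{2\beta}\Big)_+.\tag9$$
By (9), $\delta=E\rho(d)$ is finite.

*Third step: we show that*
$$\delta\le C\Big(\Gamma+\frac L{\beta k}\Big).\tag{10}$$
If $\eta=1$, then $d=0$. Otherwise $F_m(\frac1{2\beta}+4d(m))\le1/2$ whenever $d(m)$ is finite. Indeed $F_m$ is nonincreasing and right continuous, so the contrary would make the integrand in (9) exceed $1/4$ on an interval longer than $4d(m)$. Let $\omega$ be the restriction of $\rho$ to
$$\Big\{m:\ y_X(m)\ge-\frac1{2\beta}-4d(m)\Big\}.$$
Since $X$ is independent of $D$, we get $E\omega(d)\ge\delta/2$.

On the support of $\omega$,
$$c:=\log(\rho/\rho^+)=a(X)-\beta y_X\le\tfrac34+\beta(\bar u+4d).$$
Split $\omega=\omega_1+\omega_2$ according to whether $c\le3/2$ or $c>3/2$. In the second case $c\le2\beta(\bar u+4d)$, so
$$E\omega_2(c)\le2\beta(\Gamma+4\delta).\tag{11}$$

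For $i\le k+1$, define $v_i,\gamma_i,\bar u_i$ like $v,\gamma,\bar u$, with $X_i$ in place of $X$ and with the same $\rho^+$. By exchangeability, $E(\gamma_i+\bar u_i)=\Gamma$. From (9),
$$d\le\frac4k\sum_{i\le k+1}\big[(-v_i-1)_++\bar u_i\big].$$
As $\omega_1\le e^{3/2}\rho^+$, Lemma 5.1(a) gives $E\omega_1(d)\le C\Gamma$.

For $\omega_2$ we use (3), which yields
$$\beta\sum_{i\le k+1}v_i=\log\rho^++\mathrm{Ent}(\rho^+)\ge\log\rho-c.$$
Since $\omega_2(-\log\rho)\le L$, it follows that
$$\sum_i\omega_2((-v_i)_+)\le\sum_i\omega_2((v_i)_+)+\frac{L+\omega_2(c)}\beta.$$
By Lemma 5.1(b), $\omega_2((v_i)_+)\le2\gamma_i+5\omega_2(c)$. Collecting these bounds and using (11),
$$\frac\delta2\le C\Big(\Gamma+\frac L{\beta k}\Big)+C\Big(\beta+\frac1k\Big)\delta.$$
This proves (10) for $\beta_0$ small enough and $k_0$ large enough.

*Fourth step: integration.* By monotonicity of the $F_m$,
$$E(\xi\mid D)=\sum_m\rho(m)F_m(1/\beta)\le\eta+2\beta\rho(d).$$
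For $s\ge0$, let $\tau(s)=\mathbb P(\chi(X)>s\mid D)$. If $\chi(X)>s$, then $\rho(\beta y_X\ge-1-s)\le e^{a(X)+1+s}<1/2$. Markov's inequality therefore gives
$$\tau(s)\le2\sum_m\rho(m)F_m\big((1+s)/\beta\big).$$
Integrating in $s$,
$$E(\chi(X)\wedge B\mid D)\le2\beta\rho(d)+\int_0^B\min(\tau(s),2\eta)\,ds.$$
The integral is at most $2\eta B$. With (7), (8) and (10), this proves (5).

For (6), we keep this bound on the event $\zeta>t$. When $\zeta\le t$, we use instead
$$\min(\tau,2\eta)\le\Big(\frac{8t}k+\frac1b\Big)\min(1,b\tau)\le2\Big(\frac{8t}k+\frac1b\Big)\big(1-(1-\tau)^b\big).$$
The integral of $1-(1-\tau(s))^b$ over $s\ge0$ is $E(\max_{i\le b}\chi(X_{k+i})\mid D)$, which ends the proof. □

## 6. A coarse dichotomic mixture

Inequality (6) involves only the worst of $b$ new observations. We will bound it by the change of the posterior over a whole block of about $b$ observations, and these changes telescope.

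Let $G=2^r\ge16$. If $G>n$, Theorem 2.3 follows from (1) with $\lfloor\log_2(n+1)\rfloor$ blocks. If $n<8k_0$, it follows from the uniform weights, whose excess risk is at most $L$. We exclude these two cases.

Put $b=\lfloor n/G\rfloor$ and take blocks of sizes $b,2b,\dots,2^{r-1}b$. The binary digits of $j<G$ define a union of blocks $D_j$ of size $k_j=jb$. If $j'=G-1-j$, then $D_j$ and $D_{j'}$ are disjoint, hence independent. We use the indices
$$\mathcal J=\{G/4,\dots,3G/4-1\},$$
for which $k_j\ge n/8$.

Let $\phi(i)=1+i$ for $i\ge0$ and $\phi(i)=2^i$ for $i\le0$. Define a probability on $\mathcal J$ by
$$\lambda_j=\frac1Z\,\phi\big(\min(j,j')-3G/8\big).$$
Here $Z\ge G^2/64$ and $\lambda_j=\lambda_{j'}$. Neighbouring weights differ by a factor at most two, and the two end weights equal $2^{-G/8}/Z$.

Let $\alpha\le\beta_0$ be a positive absolute constant to be chosen last; the constants $C$ do not depend on it. Put
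$$t=16L+G,\qquad\theta_j=1+(j-3G/8)_+,\qquad\beta_j=\alpha\theta_j/t.$$
As $\theta_j\le G\le t$, we have $\beta_j\le\alpha$. Our weights are
$$w_m=\frac n{n+1}\sum_{j\in\mathcal J}\lambda_j\frac{\prod_{x\in D_j}q_m(x)^{\beta_j}}{\sum_{m'}\prod_{x\in D_j}q_{m'}(x)^{\beta_j}}+\frac1{(n+1)M}.$$
They depend only on the table, and the denominators are almost surely positive.

*Proof of Theorem 2.3. First step: the gain from mixing.* We give the index $j$ to the quantities of Section 5 built from $\beta_j$, $D_j$ and a common new observation $X$. Take
$$\bar U=\sum_j\lambda_jU_j,\qquad h(X)=E(\bar U\mid X),\qquad B=\log(Mn),$$
and put $\kappa_j=I_j\wedge B$ and $z_j=U_j+\gamma_j-\kappa_j$.

We have $w=\frac n{n+1}\sum_j\lambda_j(\rho_j+e^{-B})$ and $U_j+\gamma_j\le\max_m\ell_X(m)$. So (4) gives
$$\log w(e^{\ell_X})+\frac1n\ge\log\sum_j\lambda_je^{z_j}.$$
Let $\bar z=\sum_j\lambda_jz_j$ and $\mathcal V=\sum_j\lambda_j(|U_j-\bar U|-1)_+$. Lemma 5.1(a), applied to $\lambda$ and $z_j-\bar z$, shows that
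$$\mathcal V\le24\Big(\log\sum_j\lambda_je^{z_j}-\bar z\Big)+2\sum_j\lambda_j(\gamma_j+\kappa_j).$$
Therefore
$$\log w(e^{\ell_X})+\frac1n\ge\bar U+\frac{\mathcal V}{24}+\sum_j\lambda_j\Big(\frac{\gamma_j}2-2\kappa_j\Big).$$

The independence of $D_j$ and $D_{j'}$ gives
$$U_j-h(X)=E(U_j-U_{j'}\mid X,D_j)+E(U_{j'}-\bar U\mid X).$$
Since $1/(4\beta_j)\ge3$, Jensen's inequality and the triangle inequality yield
$$E\bar u_j\le E(|U_j-\bar U|-1)_++2E(|U_{j'}-\bar U|-1)_+.$$
Hence $\sum_j\lambda_jE\bar u_j\le3E\mathcal V$, and
$$E\log w(e^{\ell_X})+\frac1n\ge\sum_j\lambda_j\Big(EU_j+\frac{\Gamma_j}{72}-2E\kappa_j\Big).\tag{12}$$

*Second step: a monotone potential.* Let $f(\beta,k)=EW_\beta(X_1,\dots,X_k)/(\beta k)\ge0$. Let $\rho$ and $\rho'$ be the posteriors of the first $k$ and $k'$ observations, with exponents $\beta$ and $\beta'$, where $k\le k'$ and $\beta\le\beta'$. With $g=E\rho'(\ell_{X_1})$, exchangeability and (3) give
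$$EH(\rho',\rho)=\beta k\big(f(\beta,k)-g\big)-E\,\mathrm{Ent}(\rho'),\qquad f(\beta',k')=g+\frac{E\,\mathrm{Ent}(\rho')}{\beta'k'}.$$
It follows that
$$0\le EH(\rho',\rho)\le\beta k\big(f(\beta,k)-f(\beta',k')\big).\tag{13}$$
In particular $f$ is nonincreasing in both arguments. Put $f_j=f(\beta_j,k_j+1)$. By (3),
$$EU_j\ge f_j-\frac L{\beta_jk_j}.\tag{14}$$

*Third step: the cost of one block.* Let $j$ be an interior point of $\mathcal J$. Add $b+1$ new observations $X'_1,\dots,X'_{b+1}$ to $D_j$, and let $\rho'$ be the resulting posterior with exponent $\beta_{j+1}$. Each $u'_i=\rho'(y_{X'_i})$ is distributed as $u_{j+1}$. The variational formula for the Kullback divergence gives
$$a_j(X'_i)\ge\beta_ju'_i-H(\rho',\rho_j).$$
Consequently
$$\max_{i\le b}\chi_j(X'_i)\le H(\rho',\rho_j)+\beta_j\sum_{i\le b}\Big(|u'_i|-\frac1{4\beta_{j+1}}\Big)_+.$$
By (13) and $f(\beta_j,k_j)\le f_{j-1}$, the mean of the right hand side is at most
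$$\beta_jGb\,(f_{j-1}-f_{j+1})+\beta_jb\,\Gamma_{j+1}.$$
Moreover $t/k_j+1/b\le5t/(Gb)$. Inequality (6) becomes
$$E\kappa_j\le C\alpha\big(\Gamma_j+\Gamma_{j+1}+\theta_j(f_{j-1}-f_{j+1})\big)+\frac Cn\big(L+Be^{-G/32}\big).\tag{15}$$

*Fourth step: summation by parts.* Put $A_j=\lambda_j\theta_j$ at interior points of $\mathcal J$, and $A_j=0$ elsewhere. Then $A_{j+1}-A_{j-1}\le6\lambda_j$ for every $j\in\mathcal J$:

- If $j\le3G/8+1$, then $\theta_{j+1}\le3$ and $\lambda_{j+1}\le2\lambda_j$.
- If $3G/8+2\le j<G/2$, put $i=j-3G/8$. The difference is at most $((i+2)^2-i^2)/Z=4\lambda_j$.
- If $j\ge G/2$, the weights are nonincreasing from $j-1$ on. The difference is at most $\lambda_j(\theta_{j+1}-\theta_{j-1})\le2\lambda_j$.

As the $f_j$ are nonnegative, we get $\sum_jA_j(f_{j-1}-f_{j+1})\le6\sum_j\lambda_jf_j$. We now use (15) at interior points and (5) at the two ends:
$$\sum_j\lambda_jE\kappa_j\le C\alpha\sum_j\lambda_j(\Gamma_j+f_j)+\frac{CL}n\big(1+Be^{-G/32}\big).$$

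Choose $\alpha$ so that $2C\alpha\le1/72$ for this last constant $C$. By (12) and (14), the terms in $\Gamma_j$ and $f_j$ are absorbed, and
$$-E\log w(e^{\ell_X})\le\sum_j\frac{\lambda_jL}{\beta_jk_j}+\frac{CL}n\big(1+Be^{-G/32}\big).$$
Since $\lambda_j\le\theta_j/Z$, the sum is at most
$$\frac{256Lt}{\alpha Gn}=\frac{256L}{\alpha n}\Big(1+\frac{16L}G\Big).$$
Finally $Be^{-G/32}\le32L/G+e^{-G/32}\log n$, which proves the theorem. □

## 7. The number of blocks needed for the optimal rate

Fix a constant $A\ge\max(2,3C)$, with $C$ as in Theorem 2.3. Let $r_A(n,M)$ be the least $r$ such that $R_r(n,M)\le A(\log M)/n$, and let $n_*=\min(n,\log M)$. The implicit constants below may depend on $A$.

By (1), $r_A\le\log_2(n+1)$. If $n\le e^M$, we apply Theorem 2.3 with $r=\lceil\log_2(32L)\rceil$. Each of the three terms in the parentheses is then at most one. Thus $r_A\le\log_2n_*+O(1)$.

When $n_*$ is large, Theorem 2.2 applies with $\nu=\lfloor n_*/(40\log n_*)\rfloor$. It gives
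$$72\sqrt{r_A}\,(A+r_A)\,2^{r_A}\ge\sqrt\nu.$$
In the range of the second claim of Theorem 2.1, we even have $2^{r_A}\ge(1-o(1))\,n/A$. This range contains $n=\lfloor L/\log^3L\rfloor$. We have obtained:

**Corollary 7.1.** *For a fixed $A$ as above, the following hold.*

(i) *If $n\le e^M$ and $n_*\to\infty$, then*
$$\tfrac12\log_2n_*-O(\log\log n_*)\le r_A(n,M)\le\log_2n_*+O(1).$$

(ii) *If $M\to\infty$ and $n=o(\log M/(\log\log M)^2)$, then $r_A(n,M)=\log_2n+O(1)$.*

(iii) *As $M\to\infty$,*
$$\max_{n\le e^M}r_A(n,M)=\log_2\log M+O(\log\log\log M).$$

*Remark 7.1.* For $n>e^M$, Theorem 2.3 still gives $r_A\le\log_2\log\log n+O(1)$.

## 8. Conclusion

The dichotomic mixture uses its blocks optimally as long as the sample size is somewhat smaller than $\log M$. Each new block halves the penalty, and no other rule based on disjoint block likelihoods does asymptotically better. From $n=\log M$ up to $n=e^M$, the number of blocks required stays of order $\log\log M$, whereas the construction of [3] uses $\log_2n$.

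Two questions remain open. For $n$ much larger than $\log M$, we do not know the coefficient of $\log_2\log M$, which lies between $1/2$ and $1$. We do not know either whether the term in $\log n$ can be removed from Theorem 2.3.

## References

[1] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, *Advances in Neural Information Processing Systems* 20, 2007.

[2] A. R. Barron, Are Bayes rules consistent in information?, in *Open Problems in Communication and Computation*, Springer, 1987.

[3] O. Catoni, The mixture approach to universal model selection, *preprint* LIENS-97-22, Ecole Normale Supérieure, 1997.

[4] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Mathematics 1851, Springer, 2004.

[5] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, Ratio covers of convex sets and optimal mixture density estimation, *preprint* arXiv:2602.16142, 2026.

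[6] N. Gravin, E. Sun and Z. G. Tang, Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity, *IEEE Symposium on Foundations of Computer Science*, 2023.

[7] M. M. Høgsgaard, P. Rebeschini and T. Wegel, Aggregation with exponential weights is optimal in expectation, *preprint* arXiv:2607.02247, 2026.

[8] S. K. Jakobsen, T. B. Sørensen and V. Conitzer, Timeability of extensive-form games, *Innovations in Theoretical Computer Science*, 2016.

[9] A. Juditsky, P. Rigollet and A. B. Tsybakov, Learning by mirror averaging, *Ann. Statist.*, vol 36, 2008.

[10] G. Lecué, Lower bounds and aggregation in density estimation, *J. Mach. Learn. Res.*, vol 7, 2006.

[11] G. Lecué and S. Mendelson, On the optimality of the aggregate with exponential weights for low temperatures, *Bernoulli*, vol 19, 2013.

[12] Y. Yang, Mixing strategies for density estimation, *Ann. Statist.*, vol 28, 2000.
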